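# Exponential Convergence to the Global Minimum for the Kiefer–Wolfowitz Procedure, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a positive gain function, depending on the time horizon and the required accuracy, for which the one-dimensional Kiefer–Wolfowitz procedure has exponentially small error probability. The potential may be any continuous coercive function with a unique global minimizer in a given interval. On classes of potentials whose global well has a concave depth profile, we compare its error exponent with the best possible for sequential experiments that observe noisy differences. As the accuracy becomes small relative to the interval, the ratio is asymptotically at least 8/9, and tends to 1 for a constant profile. In the other direction, we give an explicit potential on which no positive gain function achieves faster than polynomial decay, starting from a local minimum, if the dimension is at least two or the Robbins–Monro procedure is used. At small accuracy the same holds in dimension one if a single gain function must serve all horizons.

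**Keywords:** Kiefer–Wolfowitz procedure; Robbins–Monro procedure; simulated annealing; gain function; error exponent.

## 1 Introduction

The Kiefer–Wolfowitz procedure [8] for minimizing a function $U$ on $\mathbb R^N$ is described in continuous time by

$$dX_t=a(t)\Big(-D_{c(t)}U(X_t)\,dt+\frac{dB_t}{c(t)}\Big),\qquad (D_cU(x))_i=\frac{U(x+ce_i)-U(x-ce_i)}{2c},\tag{1.1}$$

where $B$ is a standard Brownian motion. A *gain function* is a pair $(a,c)$ of positive deterministic Borel functions, bounded and bounded away from zero on bounded intervals. No monotonicity is assumed. We call $c$ the span. Replacing the difference quotient by the gradient gives

$$dX_t=a(t)\Big(-\operatorname{grad}U(X_t)\,dt+\frac{dB_t}{c(t)}\Big),\tag{1.2}$$

which for $c\equiv1$ is the Robbins–Monro procedure.

Feng, Georgii and Brown [6] work with (1.2). They choose gain functions that make it a time change of simulated annealing, and obtain convergence in probability to the global minima. Noise also drives the escape from local minima in the results of Kushner [10], Gelfand and Mitter [7], and Maryak and Chin [11]. The known bounds on the error probability of the annealing diffusion are polynomial in time [14]. For finite state spaces, Catoni [4] showed that monotone cooling can do no better, even when it is adapted to the horizon. Much smaller errors are known for algorithms with additional ingredients, such as restarts and storage of the best exact function value [9]. We ask how far one can go by changing only the gain function.

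In section 2.1 we show that for $N=1$ the passage from (1.1) to (1.2) loses a great deal. If the global minimizer is unique, a span that shrinks linearly over $[0,T]$ gives an error probability exponentially small in $T$. The bound does not involve the number of local minima or the heights of the barriers between them.

In section 2.2 we show by an example that each of three features is needed: the finite differences, the dimension one, and the knowledge of the horizon. Without any one of them there is a polynomial lower bound valid for every gain function. On the same example no gain function gives almost sure convergence, a point discussed in [6] for gains obeying the classical summability conditions.

In section 3 we show that the exponent from section 2.1 is close to the best possible for any sequential experiment based on noisy differences. We also carry it over to the discrete procedure.

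Beginning with a wide probe and narrowing it is an old idea. The closest results we know are those of Tan, Nešić, Mareels and Astolfi [15] on extremum seeking with a decreasing dither, and of Arıkan, Burachik and Kaya [1], who follow the curve $U(x+c)=U(x-c)$ as $c\downarrow0$. Both treat noiseless problems. The sufficient condition in [15] holds for quartic polynomials and can fail in degree six, and the convergence theorem in [1] is for quartics. The lower bound in section 3 uses the change of measure method familiar from best arm identification [2, 3, 13].

The construction rests on a simple observation. When one of the probes $X_t\pm c(t)$ enters the global well, it reads a lower value than the other probe. The resulting drift holds it there while the other probe advances. The well therefore stays between the probes, and the noise is never needed to cross a barrier. In higher dimension the probes see only the coordinate lines through $X_t$, and these may all miss the well.

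## 2 Main Results

### 2.1 Exponential Convergence in Dimension One

We begin with a potential on which the upper and lower bounds can be compared.

**Example 1.** Let $z=(3,\dots,3)\in\mathbb R^N$. Let $\varphi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Put

$$U_*(x)=\tfrac12|x|^2-W_*(x),\qquad W_*(x)=\varphi(|x-z|)\;z\cdot x .\tag{2.1}$$

For $|x-z|\le1$ we have $z\cdot x>0$, so $U_*(x)\ge\frac12|x-z|^2-\frac12|z|^2$, with equality at $z$. Elsewhere $U_*\ge0$. Thus $z$ is the unique global minimizer, and the origin is a local minimizer.

For the rest of this subsection $N=1$. Fix $R>0$, $0<w<\varepsilon$, and a continuous concave *profile* $g:[-w,w]\to[0,\infty)$ with $\Delta=\max g>0$. Let $\mathcal U$ be the class of continuous functions $U$ that have a unique global minimizer $z=z(U)\in[-R,R]$ and satisfy, for some $h\in\mathbb R$,

$$U(x)\ge h\quad(|x-z|\ge\varepsilon),\qquad U(z+u)\le h-g(u)\quad(|u|\le w).\tag{2.2}$$

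No convexity of $U$ is required, even near $z$. Put

$$S(\eta)=\int_{-w}^{w}(g(u)-\eta)_+\,du .$$

Given $T>0$ and $\eta>0$, we use the gain function

$$c(t)=\varepsilon+R\Big(1-\frac tT\Big),\qquad a(t)=k\,c(t),\qquad k=\frac{2R}{\eta T},\qquad 0\le t\le T.\tag{2.3}$$

Equation (1.1) then has a locally bounded drift and the constant diffusion coefficient $k$. It therefore has a unique strong solution up to explosion [16]. We count an explosion as an error.

**Theorem 1.** *Let $U\in\mathcal U$ and $0<\eta<\Delta$. The solution of (1.1) with $X_0=0$ and gain function (2.3) satisfies*

$$P(|X_T-z|>2\varepsilon)\le 8(1+\Delta^2T)\exp\Big(-\frac{\eta S(\eta)}{2R}\,T\Big).\tag{2.4}$$

**Proof.** Write $S=S(\eta)$, so that the exponential in (2.4) is $e^{-S/k}$. We may assume $S\ge2k$, since otherwise the right side exceeds $1$.

Let $l_t=X_t-c(t)$ and $r_t=X_t+c(t)$. Since $c'=-k\eta/2$,

$$dr_t=\frac k2\big(U(l_t)-U(r_t)-\eta\big)\,dt+k\,dB_t .\tag{2.5}$$

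By concavity, $z+\{g\ge\eta\}$ is an interval $[\alpha,\beta]$. On it put $p(y)=g(y-z)-\eta$, so that $0\le p\le\Delta$ and $\int_\alpha^\beta p=S$. We have $l_0<\alpha<\beta<r_0$. Define

$$\tau=\inf\{t\le T:\ r_t\le\alpha\ \text{ or }\ l_t\ge\beta\},\qquad\inf\emptyset=\infty .$$

Before $\tau$ we have $\alpha-c(t)<X_t<\beta+c(t)$. Hence there is no explosion before $\tau$, and $\tau>T$ implies $|X_T-z|<w+\varepsilon<2\varepsilon$. It remains to bound $P(\tau\le T)$.

If $r_t\in[\alpha,\beta]$, then $l_t\le z+w-2\varepsilon<z-\varepsilon$. So by (2.2),

$$U(l_t)-U(r_t)-\eta\ge p(r_t)\qquad\text{whenever }r_t\in[\alpha,\beta].\tag{2.6}$$

Set $\psi(y)=0$ for $y\ge\beta$, and

$$\psi(y)=\int_y^\beta\!\int_u^\beta\exp\Big(\frac1k\int_u^v p\Big)\,dv\,du,\qquad\alpha\le y\le\beta .$$

This function is $C^1$, piecewise $C^2$ and nonincreasing. On $(\alpha,\beta)$ it satisfies $\psi''=1-p\psi'/k$. By Itô's formula, (2.5) and (2.6), the drift of $\psi(r_t)$ on that interval is at most

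$$\frac{k^2}2\psi''+\frac k2\,p\,\psi'=\frac{k^2}2 .$$

To the right of $\beta$ the drift vanishes. Therefore

$$\psi(\alpha)\,P(\tau\le T,\ r_\tau=\alpha)\le E\,\psi(r_{T\wedge\tau})\le k^2T/2 .$$

Now $\beta-\alpha\ge S/\Delta\ge2k/\Delta$. Restricting the double integral to $u\le\alpha+k/\Delta$ and $v\ge\beta-k/\Delta$ gives

$$\psi(\alpha)\ge(k/\Delta)^2e^{S/k-2}.$$

Consequently $P(\tau\le T,\ r_\tau=\alpha)\le\frac12e^2\Delta^2Te^{-S/k}$. The reflection $x\mapsto-x$ gives the same bound for the event $\{\tau\le T,\ l_\tau=\beta\}$. Since $e^2<8$, (2.4) follows. □

**Corollary 1.** *Let $U:\mathbb R\to\mathbb R$ be continuous, with a unique global minimizer $z$ and $\liminf_{|x|\to\infty}U(x)>U(z)$. Fix $\varepsilon>0$ and use (2.3) with $X_0=0$.*

1. *If $R>|z|$ and $\eta$ is small enough, there is $\kappa>0$ with $P(|X_T-z|>2\varepsilon)\le e^{-\kappa T}$ for all large $T$.*
2. *For the choice $R=1/\eta=\log T$, which uses no information about $U$, there is $\kappa>0$ with $P(|X_T-z|>2\varepsilon)\le e^{-\kappa T/\log^2T}$ for all large $T$.*

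**Proof.** The number $h=\inf_{|x-z|\ge\varepsilon}U(x)$ exceeds $U(z)$. By continuity, (2.2) holds with $g\equiv\Delta=(h-U(z))/2$ and some $w\in(0,\varepsilon)$. For $\eta\le\Delta/2$ we have $S(\eta)\ge w\Delta$. Both claims now follow from (2.4). □

### 2.2 Lower Bounds for Every Gain Function

We now consider potentials

$$U(x)=\tfrac12|x|^2-W(x),\qquad W\in C^2(\mathbb R^N)\text{ with compact support in }[2,\infty)^N .\tag{2.7}$$

Example 1 is of this form. Let $L\ge1$ bound the absolute values of $W$ and its first and second partial derivatives. Let $H=(-\infty,1]^N$. In Example 1 every point of $H$ is at distance at least $2$ from the global minimizer.

Since $D_c(\frac12|x|^2)=x$, both (1.1) and (1.2) take the form

$$dX_t=a(t)\Big(\big(-X_t+f(t,X_t)\big)\,dt+\frac{dB_t}{c(t)}\Big),\tag{2.8}$$

with $f=D_{c(t)}W$ or $f=\operatorname{grad}W$. In both cases $f$ is bounded and Lipschitz in $x$, uniformly in $t$.

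As in [6], we pass to the clock $s=\int_0^ta$. Write $Y_s=X_{t(s)}$, regard $a,c,f$ as functions of $s$, and put $\rho=a/c^2$. There is a Brownian motion $\tilde B$ such that, for $u\le s$,

$$Y_s=e^{u-s}Y_u+\int_u^se^{y-s}f(y,Y_y)\,dy+\Gamma_{u,s},\qquad \Gamma_{u,s}=\int_u^se^{y-s}\sqrt{\rho(y)}\,d\tilde B_y .\tag{2.9}$$

The process $\Gamma_{u,\cdot}$ is centred Gaussian, has independent coordinates, and is independent of $Y_u$. We write $\Phi$ for the standard normal distribution function.

**Lemma 1.** *Consider (2.8) on $[0,T]$, started at a point of $(-\infty,0]^N$, with $f$ uniformly Lipschitz in $x$. Suppose that $|f_i|\le L\min(1,1/c)$ for all $i$. Suppose also that $f_i(s,x)\le\chi(s)$ for $x\in H$, where $\chi\ge0$ is deterministic and*

$$\int_0^se^{y-s}\chi(y)\,dy\le\tfrac14\quad\text{for all }s.\tag{2.10}$$

*Then $P(X_T\in H)\ge(2+T)^{-\theta}$, where $\theta<\infty$ depends only on $N$ and $L$.*

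**Proof.** We find a last time at which the process has a fair chance to be well inside $H$, and show that it is unlikely to leave afterwards. Let $\sigma=\int_0^Ta$ and define

$$v(s)=\int_0^se^{2(y-s)}\rho(y)\,dy,\qquad m(s)=L\int_0^se^{y-s}\min\Big(1,\frac1{c(y)}\Big)dy\le L .$$

By (2.9), $Y^i_s\le m(s)+\Gamma^i_{0,s}$, and $\Gamma_{0,s}^i$ has variance $v(s)$. Put

$$K=200L^2(1+T),\qquad\delta=\frac1{8e^2\log(2NK)}<1 .$$

Let $u$ be the largest $s\in[0,\sigma]$ for which $v(s)\ge\delta$ or $m(s)\le\frac14$. This deterministic time exists because $v$ and $m$ are continuous and $m(0)=0$. In either case,

$$P\big(Y_u^i\le\tfrac14\text{ for all }i\big)\ge\Phi(-L/\sqrt\delta)^N .\tag{2.11}$$

Let $D=\sigma-u$, and suppose that $D>0$. On $[u,\sigma]$ we have $v\le\delta$ and $m\ge\frac14$. Integrating the relations $v'=-2v+\rho$ and $m'\le-m+L/c$ gives

$$\int_u^\sigma\rho\,ds\le1+2D,\qquad L\int_u^\sigma\frac{ds}{c}\ge\frac D4-L .$$

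Since $\int_0^\sigma ds/a=T$, the Cauchy–Schwarz inequality yields

$$\int_u^\sigma\frac{ds}c\le\Big(\int_u^\sigma\frac{ds}a\Big)^{1/2}\Big(\int_u^\sigma\rho\,ds\Big)^{1/2}\le\sqrt{T(1+2D)} .$$

If $D\ge8L$, these inequalities give $D/8\le L\sqrt{3TD}$, that is, $D\le192L^2T$. So in all cases $D+1\le K$.

For $u\le s\le\sigma$, the process $e^s\Gamma^i_{u,s}$ is a continuous Gaussian martingale with variance at most $e^{2s}\delta$. By the exponential maximal inequality, the probability that $\Gamma^i_{u,s}$ reaches $\frac12$ during a given interval of length at most $1$ is at most

$$\exp\big(-1/(8e^2\delta)\big)=1/(2NK).$$

At most $K$ such intervals cover $[u,\sigma]$. Hence, with probability at least $\frac12$ and independently of $Y_u$, we have $\Gamma^i_{u,s}<\frac12$ for all $i$ and all $s\in[u,\sigma]$.

Suppose that this event and the event in (2.11) both occur. Up to and including the first time after $u$ at which some coordinate reaches $1$, (2.9) and (2.10) give

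$$Y^i_s<\tfrac14+\tfrac14+\tfrac12=1\quad\text{for all }i.\tag{2.12}$$

So there is no such time. Whether or not $D=0$, the inequality $\Phi(-x)\ge\frac14e^{-x^2}$ now gives

$$P(X_T\in H)\ge\tfrac12\Phi(-L/\sqrt\delta)^N\ge\tfrac12\,4^{-N}(2NK)^{-8e^2NL^2}.$$

The right side is at least $(2+T)^{-\theta}$ for a suitable $\theta=\theta(N,L)$. □

In the next theorem the gain function may be chosen with full knowledge of $U$ and $T$.

**Theorem 2.** *Let $U$ be as in (2.7) and let $X_0=0$. There is $\theta<\infty$ such that*

$$P(X_T\in H)\ge(2+T)^{-\theta}$$

*for every $T>0$ and every gain function, in each of the following cases.*

1. *$X$ solves (1.1) and $N\ge2$. Here $\theta$ depends only on $N$ and $L$.*
2. *$X$ solves (1.2), $N\ge1$, and $c\le\bar c$ for a fixed $\bar c$. Here $\theta$ depends only on $N$, $L$ and $\bar c$. This case includes the Robbins–Monro procedure.*

**Proof.** In the first case $f=D_cW$ satisfies $|f_i|\le L\min(1,1/c)$. If $x\in H$, each point $x\pm ce_i$ has a coordinate at most $1$, because $N\ge2$. Thus $f=0$ on $H$ for every span, and Lemma 1 applies with $\chi=0$.

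In the second case $f=\operatorname{grad}W$ vanishes on $H$. Lemma 1 applies with $\chi=0$ and with $L\max(1,\bar c)$ in place of $L$. □

**Remark 1.** The exact quadratic form in (2.7) is not essential. One may add to $U$ any $C^2$ function that is bounded together with its derivatives up to order two, and whose first partial derivatives are at most $\frac14$ in absolute value. The proof is the same, with $\chi\equiv\frac14$ and a larger $L$.

The gain function (2.3) depends on the horizon, whereas in [6] one gain function is used on all of $[0,\infty)$. In that setting an exponential rate is unavailable even for $N=1$.

**Theorem 3.** *Let $U=U_*$ be the potential of Example 1.*

1. *Let $N=1$. There are $\varepsilon_0>0$ and $\theta<\infty$ with the following property. For every gain function on $[0,\infty)$ and every starting point, if the solution of (1.1) satisfies $P(|X_t-z|>\varepsilon_0)\to0$, then*
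$$\liminf_{t\to\infty}t^\theta P(X_t\le1)>0 .$$
2. *Let $N\ge1$. For every gain function on $[0,\infty)$ and every starting point, the solutions of (1.1) and (1.2) satisfy $P(X_t\to z)<1$.*

**Proof.** Let $\sigma_\infty=\int_0^\infty a\in(0,\infty]$, and let $x$ be the starting point.

*Part 1.* Take $\varepsilon_0=1/(4L^2)$. Since $W_*$ is supported in $[2,4]$, we have $f\le\chi:=L\,1_{\{c\ge1\}}$ on $H$. We claim that for some $s_0\in(0,\sigma_\infty)$,

$$\int_{s_0}^se^{y-s}\chi(y)\,dy\le\tfrac14\qquad(s_0\le s<\sigma_\infty).\tag{2.13}$$

If $\sigma_\infty<\infty$, it suffices to take $s_0$ close to $\sigma_\infty$. Suppose $\sigma_\infty=\infty$. From (2.1), $f(y,3)=3\varphi(c(y))$. Put

$$I(s)=\int_0^se^{y-s}\big(1-\varphi(c(y))\big)\,dy .$$

Then (2.9) becomes

$$\Gamma_{0,s}=3I(s)+(Y_s-3)-e^{-s}(x-3)-\int_0^se^{y-s}\big(f(y,Y_y)-f(y,3)\big)\,dy .$$

Moreover,

$$|f(y,Y_y)-f(y,3)|\le L\varepsilon_0+2L\,1_{\{|Y_y-3|>\varepsilon_0\}} .$$

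By hypothesis, the contribution of the indicator to the integral tends to $0$ in mean. Hence, with probability tending to $1$,

$$\Gamma_{0,s}\ge3I(s)-(L+2)\varepsilon_0\ge3\big(I(s)-L\varepsilon_0\big).$$

But $I(s)$ is deterministic and $P(\Gamma_{0,s}\le0)\ge\frac12$. So $I(s)\le L\varepsilon_0=1/(4L)$ for all large $s$. Since $\chi\le L(1-\varphi(c))$, this proves (2.13).

Let $t_0=t(s_0)$. We have $X_{t_0}\le|x|+L+\Gamma_{0,s_0}$, and the last term is a nondegenerate Gaussian variable. Thus $P(X_{t_0}\le0)>0$. The Markov property and Lemma 1, applied from time $t_0$, give

$$P(X_t\le1)\ge P(X_{t_0}\le0)\,(2+t-t_0)^{-\theta},\qquad t>t_0 .$$

*Part 2.* Suppose $X_t\to z$ almost surely. Solve (2.9) for $\Gamma_{u,s}$, and let $\gamma_{u,s}$ be the deterministic quantity obtained by replacing $Y$ by $z$ in the resulting expression. Since $f$ is uniformly Lipschitz,

$$\sup_{u\le s<\sigma_\infty}|\Gamma_{u,s}-\gamma_{u,s}|\to0\quad\text{in probability as }u\uparrow\sigma_\infty .$$

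The same holds with $-\Gamma$ in place of $\Gamma$, because the two processes have the same law. By the triangle inequality, $\sup_s|\Gamma_{u,s}|\to0$ in probability.

Fix $u>0$ with $P(\sup_s|\Gamma_{u,s}|<\frac12)>0$. For (1.1) with $N=1$, the hypothesis of part 1 holds, and we also take $u\ge s_0$. In all other cases $f=0$ on $H$.

As in part 1, the event $Y_u\in(-\infty,0]^N$ has positive probability, and it is independent of $\Gamma_{u,\cdot}$. When both events occur, the argument of (2.12) keeps $Y_s$ in $H$ for all $s\ge u$. This contradicts $X_t\to z$. □

### 2.3 Comparison with Simulated Annealing

The bound on $c$ in case 2 of Theorem 2 is needed. In (1.2), replacing $(a(t),c(t))$ by $(\lambda a(\lambda t),\sqrt\lambda\,c(\lambda t))$ runs the same process $\lambda$ times faster. The acceleration in [6, Corollary 1] likewise comes from a faster clock. In (1.1) this device is not available, because changing the span also changes the drift.

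The polynomial form of Theorem 2 agrees with what annealing achieves. Consider

$$dY_s=-\operatorname{grad}U(Y_s)\,ds+\sqrt{2E/\log(e+s)}\,d\tilde B_s ,$$

with $E$ above the critical depth of $U$. Under their growth and nondegeneracy Assumptions 1 and 2, Tang and Zhou [14, Theorem 1] show that for each $\delta>0$ there is $\gamma>0$ with $P(U(Y_s)>\min U+\delta)=O(s^{-\gamma})$.

For any constant span, this diffusion is a time change of (1.2) with a suitable $a$. For $c\equiv1$ the horizon $T$ corresponds to $s=T^{1-o(1)}$, and for $c\equiv T^{-1/4}$ to $s=T^{1/2-o(1)}$.

If $U$ also has bounded third derivatives, then $D_cU-\operatorname{grad}U=O(c^2)$. By Girsanov's theorem, the relative entropy between the laws of (1.1) and (1.2) on $[0,T]$ is then $O(c^6T)$, which is $O(T^{-1/2})$ for $c\equiv T^{-1/4}$. By Pinsker's inequality, (1.1) therefore also has polynomially small error for such potentials. We do not determine the best power.

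## 3 Applications to Sequential Experiments

### 3.1 The Best Possible Error Exponent

We return to $N=1$ and the class $\mathcal U$, and ask whether a different experiment could improve on Theorem 1.

A *design* of duration $T$ chooses two points $l_t,r_t\in\mathbb R$ at each time and observes

$$dZ_t=\tfrac12\big(U(l_t)-U(r_t)\big)\,dt+dB_t .\tag{3.1}$$

The points may be arbitrary progressively measurable functionals of $Z$ and of an independent random seed. At time $T$ the design reports an estimate $\hat z$. For bounded $U$, the law $P_U$ of the experiment is determined by Girsanov's theorem.

Every Kiefer–Wolfowitz procedure is a design, since (1.1) reads $dX_t=(a/c)\,dZ_t$. Designs may also use signed or data-dependent gains and unlimited memory. We call a design *fixed* if $l_t$ and $r_t$ are deterministic, as in a grid search. Put

$$e(T)=\sup_{U\in\mathcal U\text{ bounded}}P_U\big(|\hat z-z(U)|>2\varepsilon\big),\qquad G=\int_{-w}^wg(u)^2\,du .$$

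**Theorem 4.** *Let $R>2\varepsilon$.*

1. *Every family of designs, one for each $T$, satisfies*
$$\limsup_{T\to\infty}-\frac1T\log e(T)\le\frac{G}{8(R-2\varepsilon)} .$$
2. *For fixed designs, the right side may be replaced by $\dfrac{GR}{16(R-2\varepsilon)^2}$.*
3. *The procedure of Theorem 1, with $\eta$ maximizing $\eta S(\eta)$, satisfies*
$$\liminf_{T\to\infty}-\frac1T\log e(T)\ge\frac G{9R}.$$
*If $g$ is constant, the right side may be replaced by $G/(8R)$.*

**Proof.** Choose a smooth $q\ge0$ supported in $(-\varepsilon,\varepsilon)$, with $q\ge g$ on $[-w,w]$ and with a unique maximum at $0$. The integral $Q=\int q^2$ can be made arbitrarily close to $G$. For $|z|\le R$, the function $U_z=-q(\cdot-z)$ belongs to $\mathcal U$, with $h=0$. Its signal in (3.1) is

$$b_z(t)=\tfrac12\big(q(r_t-z)-q(l_t-z)\big).$$

Let $\|\cdot\|$ be the norm of $L^2[0,T]$. Since $q\ge0$, along every path

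$$\int_{-R}^R\|b_z\|^2\,dz\le\frac14\int_0^T\!\!\int_{\mathbb R}\big(q(r_t-z)^2+q(l_t-z)^2\big)\,dz\,dt=\frac{TQ}2 .\tag{3.2}$$

Put $d=2R-4\varepsilon$.

*Part 1.* Let $P^\circ$ be the law of the experiment for $U\equiv0$. The density of $P_{U_z}$ with respect to $P^\circ$ is $\exp(M_z-\frac12\|b_z\|^2)$, where $M_z=\int_0^Tb_z\,dZ$. We take a version of $M_z$ that is continuous in $z$.

The random set $J=\{z\in[-R,R]:|z-\hat z|>2\varepsilon\}$ has measure at least $d$. By Fubini's theorem, Jensen's inequality on $J$, and (3.2),

$$2R\,e(T)\ge E^\circ\!\int_Je^{M_z-\|b_z\|^2/2}\,dz\ge d\,E^\circ\exp\Big(-\frac1d\int_{-R}^R|M_z|\,dz-\frac{TQ}{4d}\Big).$$

The Cauchy–Schwarz inequality, Itô's isometry and (3.2) give $E^\circ\int_{-R}^R|M_z|\,dz\le\sqrt{RTQ}$. A second use of Jensen's inequality yields

$$e(T)\ge\frac d{2R}\exp\Big(-\frac{TQ}{4d}-\frac{\sqrt{RTQ}}d\Big).$$

Let $T\to\infty$, and then $Q\downarrow G$.

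*Part 2.* Now each $b_z$ is deterministic. By (3.2),

$$\iint_{[-R,R]^2}\|b_z-b_y\|^2\,dz\,dy=4R\int_{-R}^R\|b_z\|^2dz-2\Big\|\int_{-R}^Rb_z\,dz\Big\|^2\le2RTQ .$$

The part of the square where $|z-y|>4\varepsilon$ has area $d^2$. It therefore contains a pair with $\|b_z-b_y\|^2\le2RTQ/d^2$.

No estimate is within $2\varepsilon$ of both $z$ and $y$. The Neyman–Pearson lemma for two Gaussian shifts thus gives $e(T)\ge\Phi(-\frac12\|b_z-b_y\|)$. So the exponent is at most $RQ/(4d^2)$. Let $Q\downarrow G$.

*Part 3.* By Theorem 1, the exponent is at least $\eta_*S_*/(2R)$, where $\eta_*\in(0,\Delta)$ is the maximizer and $S_*=S(\eta_*)$. If $g\equiv\Delta$, then $\eta_*=\Delta/2$ and $\eta_*S_*=G/4$, as required.

In general, for $0\le\eta\le\Delta$, $S(\eta)$ is the area of the nonempty convex set

$$K_\eta=\{(u,y):\ |u|\le w,\ \eta\le y\le g(u)\}.$$

Concavity of $g$ gives $K_{(1-\lambda)\eta+\lambda\eta'}\supset(1-\lambda)K_\eta+\lambda K_{\eta'}$. By the Brunn–Minkowski inequality, $\sqrt S$ is concave on $[0,\Delta]$.

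The level sets of $g$ below $\Delta$ have measure zero, so $S$ is differentiable on $(0,\Delta)$. Maximality gives $S'(\eta_*)=-S_*/\eta_*$. The tangent to $\sqrt S$ at $\eta_*$ therefore yields

$$0\le\sqrt{S(\eta)}\le\sqrt{S_*}\Big(\frac32-\frac\eta{2\eta_*}\Big),\qquad0\le\eta\le\Delta .$$

In particular $\Delta\le3\eta_*$, and

$$G=2\int_0^\Delta S(\eta)\,d\eta\le2S_*\int_0^{3\eta_*}\Big(\frac32-\frac\eta{2\eta_*}\Big)^2d\eta=\frac92\,\eta_*S_* .$$

Hence $\eta_*S_*/(2R)\ge G/(9R)$. □

The procedure thus attains at least the fraction $\frac89(1-2\varepsilon/R)$ of the best possible exponent, and at least $1-2\varepsilon/R$ for a constant profile. It does so while retaining a single real number from its past observations.

**Remark 2.** For $R>8\varepsilon$, parts 2 and 3 show that the procedure has a strictly larger exponent than every fixed design, whatever estimator that design uses. For a constant profile, the ratio of the two bounds tends to $2$ as $\varepsilon/R\to0$. A similar factor two due to feedback is classical for the Gaussian channel [12].

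**Remark 3.** Theorem 4 concerns experiments that see only differences. Suppose instead that $U(l_t)$ and $U(r_t)$ are observed separately, with independent noises of equal strength whose half difference is the noise in (3.1). The proof of part 1 then applies with $TQ$ on the right of (3.2), and gives twice the stated bound.

### 3.2 The Discrete Procedure

One established way to make the discrete procedure global is to combine it with a nonparametric regression estimate [5]. In dimension one, with a known number $n$ of steps, the gain function (2.3) suffices. Let $X_0=0$ and

$$X_{j+1}=X_j+k\Big(\frac{U(X_j-c_j)-U(X_j+c_j)}2+\xi_{j+1}\Big),\quad c_j=\varepsilon+R\Big(1-\frac jn\Big),\quad k=\frac{2R}{\eta n}.\tag{3.3}$$

We assume that the errors are adapted to a filtration $(\mathcal F_j)$, and that $E[e^{\lambda\xi_{j+1}}\mid\mathcal F_j]\le e^{\lambda^2/2}$ for all real $\lambda$.

**Theorem 5.** *For $U\in\mathcal U$ and $0<\eta<\Delta$,*

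$$\liminf_{n\to\infty}-\frac1n\log P(|X_n-z|>2\varepsilon)\ge\frac{\eta S(\eta)}{2R}.$$

*The bound is uniform over those $U\in\mathcal U$ whose oscillation on $[-3R-3\varepsilon,\,3R+3\varepsilon]$ is at most a given constant.*

**Proof.** Define $l_j,r_j,\alpha,\beta,p,\tau$ as in the proof of Theorem 1. By reflection, it suffices to bound $P(\tau\le n,\ r_\tau\le\alpha)$. We have

$$r_{j+1}-r_j=k(\mu_j+\xi_{j+1}),\qquad\mu_j=\tfrac12\big(U(l_j)-U(r_j)-\eta\big).$$

For $j<\tau$ both probes lie in $[-3R-3\varepsilon,3R+3\varepsilon]$. Hence $|\mu_j|\le C$, where $C$ depends only on $\eta$ and the oscillation of $U$ there.

Fix $0<S'<S(\eta)$. Choose a Lipschitz function $\tilde p$ that vanishes outside $[\alpha,\beta]$, satisfies $0\le\tilde p\le p$ on $[\alpha,\beta]$, and has integral $S'$. Its Lipschitz constant $\Lambda$ can be taken to depend only on $g,\eta,S'$. Put $F(y)=\int_y^\infty\tilde p$ and $p_j=\tilde p(r_j)$.

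By (2.6), $p_j\mu_j\ge p_j^2/2$. Taylor's formula then gives, for $j<\tau$,

$$F(r_{j+1})-F(r_j)\le k\big(-p_j\xi_{j+1}-\tfrac12p_j^2\big)+\Lambda k^2\big(C^2+\xi_{j+1}^2\big).$$

Let $V_m=\sum_{j<m}(-p_j\xi_{j+1}-\frac12p_j^2)$. On the event in question, $F(r_0)=0$ and $F(r_\tau)=S'$. Therefore

$$V_\tau\ge\frac{S'}k-\Lambda k\Big(nC^2+\sum_{j=1}^n\xi_j^2\Big).\tag{3.4}$$

Integrating the hypothesis on the errors against a centred normal $\lambda$ of variance $\frac12$ gives $E[e^{\xi_{j+1}^2/4}\mid\mathcal F_j]\le\sqrt2$. Hence

$$P\Big(\sum_{j=1}^n\xi_j^2>n^{3/2}\Big)\le2^{n/2}e^{-n^{3/2}/4},$$

which is superexponentially small.

Outside this event, (3.4) gives $\max_mV_m\ge S'/k-O(\sqrt n)$. Since $e^{V_m}$ is a supermartingale starting at $1$, this has probability at most $\exp(-S'/k+O(\sqrt n))$. Let $n\to\infty$, and then $S'\uparrow S(\eta)$. □

An experiment with $n$ comparisons and independent standard normal errors is a design of duration $n$ whose probes are constant on unit intervals. So parts 1 and 2 of Theorem 4 apply to it as well.

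### 3.3 Values of the Constants

**Example 2.** The ratio of the exponent in Theorem 1 to the bound in part 1 of Theorem 4 is $(4\eta S(\eta)/G)(1-2\varepsilon/R)$. Table 1 gives the first factor at the best $\eta$, computed by direct integration.

| profile $g(u)$ | $G$ | $S(\eta)$ | best $\eta$ | $4\eta S(\eta)/G$ |
|---|---|---|---|---|
| $\Delta$ | $2w\Delta^2$ | $2w(\Delta-\eta)$ | $\Delta/2$ | $1$ |
| $\Delta(1-u^2/w^2)$ | $\frac{16}{15}w\Delta^2$ | $\frac43w\Delta(1-\eta/\Delta)^{3/2}$ | $2\Delta/5$ | $2(3/5)^{3/2}\approx0.93$ |
| $\Delta(1-\lvert u\rvert/w)$ | $\frac23w\Delta^2$ | $w\Delta(1-\eta/\Delta)^2$ | $\Delta/3$ | $8/9$ |

*Table 1. Guaranteed fraction of the best possible exponent as $\varepsilon/R\to0$.*

The last row shows that $8/9$ is the exact worst case of this factor over concave profiles. We do not know whether the remaining gap for nonconstant profiles can be closed.
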